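\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Ldim}{Ldim}

\begin{document}

\title{Without Independence, Finite Information Complexity Is Equivalent to a Taxonomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A class of finite Littlestone dimension can be learned while revealing a bounded number of bits about an i.i.d.\ sample. We determine which classes keep this property when the examples may be dependent. The domain must admit a tree of categories of bounded depth in which every hypothesis follows default labels with boundedly many exceptions. The same condition characterizes learning with bounded maximal leakage. For every other class, reaching error $\epsilon$ costs either $\Theta(\log(1/\epsilon))$ bits or infinitely many. Among indicator functions of affine subspaces, the three cases are realized by points, lines and planes.
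\end{abstract}

\section{Introduction}

A learned hypothesis carries information about the data it was trained on. For a sample $S=((x_1,h(x_1)),\dots,(x_m,h(x_m)))$ labeled by a target $h\in\HH\subset\{0,1\}^\X$ and a learning algorithm $\A$, the amount is
\begin{align}\label{eq:mi}
I(S;\A(S)).
\end{align}
Pradeep, Nachum and Gastpar~\cite{PNG} interpret \eqref{eq:mi} as a measure of privacy. They show that if $\HH$ has finite Littlestone dimension, then it can be learned with \eqref{eq:mi} bounded independently of the sample size and of the accuracy. The converse follows from~\cite{LM}.

The Littlestone dimension is defined through arbitrary sequences of instances, whereas this bound is for independent ones. The difference matters even for a mild kind of dependence. Suppose that the target is fixed and the sample is drawn i.i.d.\ from a population $D$ which is itself random, say one hospital out of many. Then
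\begin{align}
I(S;\A(S))=I(D;\A(S))+I(S;\A(S)\mid D),
\end{align}
and~\cite{PNG} controls only the second term. For instance, let the target be a plane and let the positive examples of each population lie on some line in it. The natural learner outputs this line, and so identifies the population.

In this work, we ask: \emph{which classes can be learned with bounded information when the instances may be dependent?}

Theorem~\ref{thm:main} gives a combinatorial answer. The domain must be divided into categories, subcategories and so on, for finitely many levels, so that within each category every hypothesis gives one default label to all but boundedly many subcategories. We call such a structure a \emph{taxonomy}. The same condition describes the classes that can be learned from i.i.d.\ data with bounded maximal leakage.

Theorem~\ref{thm:gap} shows that a class cannot narrowly fail this condition. Without a taxonomy, the information needed for error $\epsilon$ is either $\Theta(\log(1/\epsilon))$ or infinite. The lower bounds hold for randomized and improper learners with any number of examples.

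We also settle the question for the canonical example of~\cite{PNG}, affine subspaces of dimension at most $d$, for which the i.i.d.\ bound given there is about $\log d$. With dependence, points cost at most one bit and lines cost $\log(1/\epsilon)$ bits, up to an additive $2$. Planes cost infinitely many bits at every error below $1/2$.

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} fixes the definitions. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:aff} treats affine subspaces.

\section{Related Work}\label{sec:rel}

Small mutual information implies generalization~\cite{XR,BMNSY}, and so does small maximal leakage~\cite{IWK,EGI}. Finite Littlestone dimension also characterizes learning with approximate differential privacy~\cite{ALMM,BLM}, and the sample complexity is now known to be nearly linear in the dimension~\cite{MY}. An approximately private algorithm can reveal much information about a dependent input~\cite{De,RRST}. Those results concern particular algorithms, whereas our lower bounds hold for all learners of a class.

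Besides~\cite{PNG}, the closest work is~\cite{MSS}, which compares the output of a learner with a prior in KL divergence. Priors that may depend on the population lead to finite Littlestone dimension. A single prior for all populations leads to pure differential privacy. Our question amounts to letting the prior depend on the target only. To our knowledge, this case has not been characterized, and we show that it agrees with neither of the other two.

We borrow several ideas. The weights in Lemma~\ref{lem:most} come from the entropy splitting of~\cite{CKLMS}, and the resampling there is the copying device of~\cite{ZY}. Lemma~\ref{lem:round} uses the good sets of~\cite{MS}, which also appear in~\cite{MY}. The upper bound in Theorem~\ref{thm:gap} adapts the stability boosting of~\cite{MSS}. The result for planes follows the link between learning and communication in~\cite{FX}, and relies on the lower bound of~\cite{GHRS} for point--line incidence.

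\section{Preliminaries}\label{sec:pre}

Logarithms are in base $2$. Distributions of examples and of samples are countably supported. This is no restriction for countable $\X$, and it avoids questions of measurability otherwise. We often use the following consequence of data processing: if an event $W$ has $\PP_0(W)\le\delta<1$, then
\begin{align}\label{eq:change}
\PP(W)\le\frac{D_{KL}(\PP\|\PP_0)+1}{\log(1/\delta)}.
\end{align}

\subsection{Information Complexity Without Independence}

An \emph{$h$-sample} is a finite sequence of examples $(x,h(x))$. A distribution $D$ over examples is \emph{realizable} if its labels are given by some $h\in\HH$. The true error of $g$ is $L_D(g)=\Pr_{(x,y)\sim D}[g(x)\ne y]$. An algorithm $\A$ is a randomized map from samples to $\{0,1\}^\X$. Let
\begin{align}
\err_m(\A)&=\sup_{D\text{ realizable}}\ \EE_{S\sim D^m}\,L_D(\A(S)),\\
C_m(\A)&=\sup_{h\in\HH}\ \sup_S\ I(S;\A(S)),
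\end{align}
where the last supremum is over random $h$-samples of length $m$ with an \emph{arbitrary} joint law. The algorithm PAC learns $\HH$ if and only if $\err_m(\A)\to0$.

\begin{definition}
The information complexity of $\HH$ without independence, and its version at error $\epsilon$, are
\begin{align}
IC^*(\HH)&=\inf_{\A\text{ PAC learns }\HH}\ \sup_m\ C_m(\A),\\
IC^*_\epsilon(\HH)&=\inf_{(\A,m):\ \err_m(\A)\le\epsilon}C_m(\A).
\end{align}
\end{definition}

Thus accuracy is required only on i.i.d.\ data, while the information bound must hold however the instances are generated. Clearly $IC^*_\epsilon(\HH)\le IC^*(\HH)$.

Our converse needs only a weaker guarantee. A \emph{mixed sample} is one whose law is a finite mixture of laws $D^m$, all labeled by the same $h\in\HH$. An \emph{$(\epsilon,B)$-learner} is a pair $(\A,m)$ with $\err_m(\A)\le\epsilon$ and $I(S;\A(S))\le B$ for all mixed samples of length $m$.

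The \emph{maximal leakage} from $S$ to $\A(S)$ is the least $\log K$ such that, for some distribution $\Pi$, the law of $\A(s)$ is at most $K\Pi$ for every $s$ in the support of $S$. It depends on $S$ only through this support, and it bounds $I(S;\A(S))$ from above~\cite{IWK}.

\subsection{The Littlestone Dimension and Its Dual}

Consider a complete binary tree whose internal nodes are points of $\X$. Each root-to-leaf path assigns labels to the points on it. The Littlestone dimension $\Ldim(\HH)$ is the largest depth of such a tree in which every path agrees with some $h\in\HH$~\cite{Lit}. The empty class has dimension $-1$. If a nonempty class of finite dimension is split by the label of a point, then at least one of the two parts has smaller dimension.

For $V\subset\X$, let $\Ldim^*(V)$ be the Littlestone dimension of the class $\{h\mapsto h(x):x\in V\}$ of functions on $\HH$. For nonempty $V$, it is zero exactly when every $h$ is constant on $V$.

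The dimension $\Ldim(\HH)$ is infinite if and only if, for every $n$, the class contains the thresholds on some $n$ points~\cite[Theorem 3]{ALMM}. This condition is symmetric in points and hypotheses, so $\Ldim(\HH)<\infty$ implies $\Ldim^*(\X)<\infty$.

\begin{lemma}\label{lem:ld}
If $\HH$ has an $(\epsilon,B)$-learner with $\epsilon\le1/128$ and $B<\infty$, then $\Ldim(\HH)<\infty$.
\end{lemma}

\begin{proof}
By~\cite[Theorem 1]{LM}, for all $m$ and $R$ there is an $n$ with the following property. For every algorithm that receives $m$ examples of a threshold on $n$ points, there is a realizable $D$ such that for every prior $P$, with probability at least $1/16$ over $S\sim D^m$, either $D_{KL}(\A(S)\|P)>R$ or the expected true error given $S$ exceeds $1/4$.

If $\Ldim(\HH)=\infty$, this applies to our learner. The second alternative has probability at most $4\epsilon\le1/32$. Taking $P$ to be the marginal law of the output gives $B\ge R/32$ for every $R$, a contradiction.
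\end{proof}

\subsection{Taxonomies}

\begin{definition}
Let $r,k\ge1$. Let $\TT_0,\dots,\TT_r$ be partitions of $\X$, each refining the previous one, where $\TT_0=\{\X\}$ and $\TT_r$ consists of singletons. The \emph{children} of a cell $V\in\TT_j$ are the cells of $\TT_{j+1}$ inside it. These partitions form an \emph{$(r,k)$-taxonomy} for $\HH$ if for every $h\in\HH$, $j<r$ and $V\in\TT_j$, there is a \emph{default} label $b$ such that $h\equiv b$ on all but at most $k$ children of $V$. The remaining children are \emph{exceptional}.
\end{definition}

We say that $\HH$ \emph{has a taxonomy} if it has one for some finite $r$ and $k$. A cell may have infinitely many children.

\begin{example}
The sets of at most $k$ points, together with their complements, have a $(1,k)$-taxonomy. On $\X=\mathbb{N}^r$, the Boolean combinations of $k$ conditions of the form ``$x$ begins with a given prefix'' have an $(r,k)$-taxonomy. Every finite class has a taxonomy with $r=2$.
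\end{example}

\section{Finite Information Complexity Is Equivalent to a Taxonomy}\label{sec:main}

Given a taxonomy, Algorithm $A_T$ labels the domain from the top down, starting with $V=\X$ and $j=0$. It enters a child only when the sample proves that the child is exceptional for the target. When the sample does not reveal the default label, the algorithm hides the few children that contain examples among randomly labeled ones.

\begin{algorithm}
\caption{Algorithm $A_T$ on a cell $V\in\TT_j$}
\begin{algorithmic}
\Require an $(r,k)$-taxonomy, and a realizable sample with an example in $V$
\If{$j=r$}
\State Give the point of $V$ its sample label and return
\EndIf
\State $\CC_b\gets$ the children of $V$ with an example labeled $b$
\If{$|\CC_b|>k$ for some $b$}
\State Label all children outside $\CC_{1-b}$ by $b$
\State Recurse on each child in $\CC_{1-b}$
\Else
\State For $b=0,1$, label the children in $\CC_b\setminus\CC_{1-b}$ by $b$
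\State Label each child outside $\CC_0\cup\CC_1$ by its own fair coin
\State Recurse on each child in $\CC_0\cap\CC_1$
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every class $\HH$, the following are equivalent.
\begin{enumerate}
\item $\HH$ has a taxonomy.
\item Some PAC learner has maximal leakage bounded uniformly over $S\sim D^m$, for all $m$ and all realizable $D$.
\item $IC^*(\HH)<\infty$.
\item Some PAC learner has $I(S;\A(S))$ bounded uniformly over all mixed samples.
\end{enumerate}
Given an $(r,k)$-taxonomy, $A_T$ is a PAC learner with zero empirical error and maximal leakage at most $5rk^r$.
\end{theorem}

The proof is in Section~\ref{sec:pf1}. The next theorem describes the remaining classes.

\begin{theorem}\label{thm:gap}
Every class $\HH$ satisfies exactly one of the following.
\begin{enumerate}
\item $\HH$ has a taxonomy, and $\sup_\epsilon IC^*_\epsilon(\HH)<\infty$.
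\item For some constant $c_\HH$ and all $0<\epsilon<1/2$,
\begin{align}
\tfrac1{100}\log\tfrac1\epsilon-2\le IC^*_\epsilon(\HH)\le c_\HH\log\tfrac1\epsilon.
\end{align}
\item $IC^*_\epsilon(\HH)=\infty$ for all $0<\epsilon<1/2$.
\end{enumerate}
\end{theorem}

In particular, a learner that beats the lower bound in item~2 at a single accuracy implies bounded information at all accuracies. The proof is in Section~\ref{sec:pf2}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf1}

\textit{Item 1 implies item 2.} By construction, $A_T$ fits the sample. Fix $h\in\HH$ and a choice of its default labels. For every cell $V$ we define a distribution $\Pi_V$ over labelings of $V$. At level $r$, it is the point mass on $h|_V$. At a level $j<r$, draw a uniform mode in $\{0,1,*\}$ and a uniform subset of the exceptional children. Label each child $V'$ in this subset independently by $\Pi_{V'}$. Give each other child a constant label, which is the mode if the mode is $0$ or $1$, and an independent fair coin if it is $*$.

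We claim that on every $h$-sample with an example in $V\in\TT_j$, the law of $A_T$ on $V$ is at most $K_j\Pi_V$, where
\begin{align}
K_r=1,\qquad K_j=3\cdot2^{3k}K_{j+1}^k .
\end{align}
If $|\CC_b|>k$, then $b$ is the default, so all children in $\CC_{1-b}$ are exceptional. Children in $\CC_0\cap\CC_1$ are always exceptional. Hence, in both branches, $\Pi_V$ selects the algorithm's mode and its set of recursive calls with probability at least $2^{-k}/3$. In the second branch, the coins of $\Pi_V$ match the at most $2k$ prescribed labels with probability at least $2^{-2k}$. There are at most $k$ recursive calls, so the claim follows by induction.

The maximal leakage is therefore at most
\begin{align}
\log K_0\le(3k+2)(1+k+\dots+k^{r-1})\le5rk^r.
\end{align}
A fixed function of true error above $\epsilon$ fits $S\sim D^m$ with probability at most $(1-\epsilon)^m$. Integrating against $K_0\Pi_\X$ gives $\Pr[L_D(A_T(S))>\epsilon]\le K_0(1-\epsilon)^m$, so $A_T$ PAC learns $\HH$.

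\textit{Item 2 implies item 3.} The support of any random $h$-sample is contained in that of $D^m$ for some realizable $D$. The bound on the maximal leakage thus bounds $C_m(\A)$.

Item 3 trivially implies item 4.

\textit{Item 4 implies item 1.} Item 4 gives an $(\epsilon,B)$-learner for one fixed $B$ and every $\epsilon>0$. It is thus enough to prove the following.

\begin{prop}\label{prop:key}
If $\HH$ has an $(\epsilon,B)$-learner with $0<\epsilon\le2^{-200}$ and $B\le\frac1{100}\log\frac1\epsilon$, then $\HH$ has a taxonomy.
\end{prop}

Fix such a learner $(\A,m)$. By Lemma~\ref{lem:ld}, $d=\Ldim(\HH)$ is finite. The assumptions also give
\begin{align}\label{eq:num}
\frac{2B+1}{\log(1/(3\epsilon))}\le\frac5{198}<\frac1{32}-2\epsilon.
\end{align}

Let $Z\subset\X$ be finite and let $b$ be a label. A \emph{$b$-family} is a family $\MM$ of nonempty sets of the form $M=Z\cap h_M^{-1}(b)$ with $h_M\in\HH$. An \emph{incidence} is a pair $(x,M)$ with $x\in M\in\MM$. A \emph{selector} gives each $x\in\bigcup\MM$ a distribution $Q_x$ over the members of $\MM$ that contain $x$.

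Our goal is a deterministic selector that takes boundedly many values on each $M$. Its fibers will form one level of the taxonomy. The first lemma turns the learner, whose outputs are arbitrary functions, into a selector.

\begin{lemma}\label{lem:most}
Let $K=2/\epsilon$. For every $b$-family $\MM$ there are a selector $Q$ and distributions $P_M$ on $\MM$, one for each $M\in\MM$, such that every incidence $(x,M)$ satisfies
\begin{align}\label{eq:most}
\sum_{N\in\MM}\min\{Q_x(N),KP_M(N)\}\ge\frac34.
\end{align}
\end{lemma}

\begin{proof}
By symmetry take $b=1$. The left side of \eqref{eq:most} is continuous and concave in $(Q,P)$, which ranges over a compact convex set. By the minimax theorem, it suffices to achieve \eqref{eq:most} on average over a given distribution $\pi$ on incidences. By continuity, we may assume that $\pi$ has full support. Let $\mu$ be the marginal law of $x$.

\textit{The selector.} For a distribution $w$ on $\MM$, put $a(x)=\sum_{N\ni x}w(N)$. Choose $w$ to maximize $\sum_x\mu(x)\ln a(x)$, and define the measure $\nu(x)=\mu(x)/a(x)$. The partial derivative of the objective in $w(N)$ is $\nu(N)$, and $\sum_Nw(N)\nu(N)=1$. Optimality therefore gives
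\begin{align}\label{eq:kkt}
\nu(N)\le1\text{ for all }N\in\MM,
\end{align}
with equality when $w(N)>0$. Set $Q_x(N)=w(N)/a(x)$ for $N\ni x$.

Draw $(x,M)\sim\pi$ and then $N\sim Q_x$, and write $\omega=(M,x,N)$. Since $\mu(x)Q_x(N)=w(N)\nu(x)$ for $x\in N$, the law of $x$ given $N$ is the restriction $\nu|_N$. Let $R_M$ be the law of $N$ given $M$, and let $\rho_M=\sum_NR_M(N)\,\nu|_N$.

\textit{The distributions $P_M$.} Choose $P_M$ so that
\begin{align}\label{eq:prior}
P_M(N)\ge\frac12\sum_{N'}R_M(N')\sum_{z\in M\cup N'}\nu(z)Q_z(N).
\end{align}
This is possible because, by \eqref{eq:kkt}, the right side has total mass at most $1$. Define
\begin{align}
\varphi(\omega)=\mathop{\EE}_{N'\sim R_M}\nu\{z\in N\cap(M\cup N'):a(z)\le a(x)\}.
\end{align}
Every $z$ counted here has $Q_z(N)\ge Q_x(N)$. Hence \eqref{eq:prior} gives $P_M(N)\ge\varphi(\omega)Q_x(N)/2$. Let $F=\{\omega:\varphi(\omega)<\epsilon\}$ and $p=\Pr[\omega\in F]$. Outside $F$ we have $Q_x(N)\le KP_M(N)$, so the $\pi$-average of the sum in \eqref{eq:most} is at least $1-p$. It remains to show that $p\le1/4$.

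\textit{The populations.} Define $D_\omega$ as follows. Toss a fair coin and draw $z\sim\rho_M$. If the coin shows heads and $z\notin M\cup N$, output $(z,0)$. Otherwise output $(x,1)$. Both $h_M$ and $h_N$ label $D_\omega$ correctly.

Let $g\subset Z$ be the set of points labeled $1$ by $\A(S)$, where $S\sim D_\omega^m$. Given $M$, the sample is a mixed $h_M$-sample. Given $N$, it is a mixed $h_N$-sample. Consequently,
\begin{align}
I(\omega;g\mid M)\le B,\qquad I(\omega;g\mid N)&\le B,\label{eq:two}\\
\Pr[x\notin g]+\EE\,\rho_M\big(g\setminus(M\cup N)\big)&\le2\epsilon,\label{eq:acc}
\end{align}
where \eqref{eq:acc} follows from $\err_m(\A)\le\epsilon$.

\textit{Two walks.} We define two laws for $(g,\omega_0,\omega_1,\omega_2)$, where $\omega_i=(M_i,x_i,N_i)$. Under both, $(\omega_0,g)$ is distributed as $(\omega,g)$.
\begin{itemize}
\item Under $\PP_0$, draw $\omega_1$ from the law of $\omega$ given $M=M_0$, and then $\omega_2$ from the law of $\omega$ given $N=N_1$.
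\item Under $\PP$, do the same, but condition both draws on $g$ as well.
\end{itemize}
Under $\PP$, each pair $(\omega_i,g)$ is distributed as $(\omega,g)$. The chain rule and \eqref{eq:two} give
\begin{align}
D_{KL}(\PP\|\PP_0)=I(\omega;g\mid M)+I(\omega;g\mid N)\le2B.
\end{align}
Consider the events
\begin{align*}
W_1&=\{\omega_1\in F,\ x_2\in M_0\cup N_0,\ a(x_2)\le a(x_1)\},\\
W_2&=\{x_2\in g\setminus(M_0\cup N_0)\}.
\end{align*}
Under $\PP_0$ and given $\omega_1$, we have $M_0=M_1$, while $N_0\sim R_{M_1}$ and $x_2\sim\nu|_{N_1}$ are independent. Thus $\PP_0(W_1)=\EE[1_F(\omega)\varphi(\omega)]\le\epsilon$. Under $\PP_0$ and given $(\omega_0,g)$, we have $x_2\sim\rho_{M_0}$. Thus $\PP_0(W_2)\le2\epsilon$ by \eqref{eq:acc}.

Under $\PP$, the states $\omega_1$ and $\omega_2$ are i.i.d.\ given $(N_1,g)$. By Jensen's inequality, both lie in $F$ with probability at least $p^2$. By symmetry,
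\begin{align}
\PP\big(\omega_1\in F,\ a(x_2)\le a(x_1)\big)\ge p^2/2.
\end{align}
If this event occurs and $x_2\in g$, then $W_1$ or $W_2$ occurs. Also $\PP(x_2\notin g)\le2\epsilon$ by \eqref{eq:acc}. Applying \eqref{eq:change} with $\delta=3\epsilon$, and then \eqref{eq:num}, we get
\begin{align}
\frac{p^2}2-2\epsilon\le\PP(W_1\cup W_2)<\frac1{32}-2\epsilon.
\end{align}
Hence $p<1/4$.
\end{proof}

The lost quarter in \eqref{eq:most} may depend on $M$. We can remove it because the selected sets are themselves members of $\MM$.

\begin{lemma}\label{lem:all}
Let $K'=8K^2$. For every $b$-family there are a selector $Q'$ and distributions $P'_M$ such that $Q'_x\le K'P'_M$ for every incidence $(x,M)$.
\end{lemma}

\begin{proof}
Take $Q,P$ from Lemma~\ref{lem:most} and put $P'_M=\sum_{N'}P_M(N')P_{N'}$. Fix $x$. For $M\ni x$ and $N$ in the support of $Q_x$, let
\begin{align}
\alpha_M(N)=\min\{1,KP_M(N)/Q_x(N)\}.
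\end{align}
Then \eqref{eq:most} says that $\EE_{N\sim Q_x}\alpha_M(N)\ge3/4$ for all $M\ni x$. Average this over $M\sim Q_x$. By Markov's inequality, the set
\begin{align}
G_x=\{N:\EE_{N'\sim Q_x}\alpha_{N'}(N)\ge1/2\}
\end{align}
has $Q_x(G_x)\ge1/2$. For $N\in G_x$ and any $M\ni x$,
\begin{align}
P'_M(N)&\ge\frac{Q_x(N)}{K^2}\,\EE_{N'\sim Q_x}\big[\alpha_M(N')\alpha_{N'}(N)\big]\nonumber\\
&\ge\frac{Q_x(N)}{K^2}\Big(\frac34+\frac12-1\Big),
\end{align}
since $\alpha\alpha'\ge\alpha+\alpha'-1$ on $[0,1]^2$. Let $Q'_x$ be $Q_x$ conditioned on $G_x$.
\end{proof}

Next we use the Littlestone dimension to remove the randomness.

\begin{lemma}\label{lem:round}
There is a $k_1=k_1(d,\epsilon)$ such that every $b$-family has a map $t:\bigcup\MM\to\MM$ with $x\in t(x)$ for all $x$, and $|t(M)|\le k_1$ for all $M\in\MM$. Here $t(M)=\{t(x):x\in M\}$.
\end{lemma}

\begin{proof}
Take $Q',P'$ from Lemma~\ref{lem:all}. Put $\theta_0=1$ and
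\begin{align}
n_i=\lfloor2K'/\theta_i\rfloor+1,\qquad\theta_{i+1}=\theta_i/n_i^2.
\end{align}
Fix $x$. Call $\WW\subset\MM$ \emph{$i$-good} if $Q'_x(\WW)\ge\theta_i$ and, for every $z\in Z$, the probability
\begin{align}
q(z)=\Pr_{N\sim Q'_x}[z\in N\mid N\in\WW]
\end{align}
is either below $n_i^{-2}$ or above $1-n_i^{-2}$.

A subfamily of mass at least $\theta_i$ that is not $i$-good is split by some $z$ into two parts, each of mass at least $\theta_{i+1}$. One of the parts has smaller Littlestone dimension. Starting from $\MM$, whose dimension is at most $d$, we thus reach an $i$-good subfamily $\WW$ with $i\le d$. Give $x$ the \emph{tag} $(i,c)$, where $c=\{z:q(z)>1/2\}$. Note that $x\in c$.

Suppose that some $M$ contains points $x_1,\dots,x_{n_i}$ with distinct tags $(i,c_1),\dots,(i,c_{n_i})$. Choose a set $Z'$ of at most $n_i^2/2$ points on which the sets $c_j$ are pairwise different. The events $\{N:N\cap Z'=c_j\cap Z'\}$ are disjoint. By goodness and a union bound, the $j$th event has $Q'_{x_j}$-mass at least $\theta_i/2$, and hence $P'_M$-mass at least $\theta_i/(2K')$. These masses sum to more than $1$, which is impossible. So each $M$ carries at most $n_0+\dots+n_d$ tags.

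Finally, let $c$ come from the good subfamily $\WW$. The sets $\{N\in\WW:z\in N\}$, for $z\in c$, each have conditional probability above $1/2$. They form a set system of VC dimension less than $2^{d+1}$~\cite{Ass}. By the $\epsilon$-net theorem~\cite{HW}, some $s$ members of $\WW$ hit all of these sets, where $s$ depends only on $d$. In other words, $c$ is covered by $s$ members of $\MM$. Fix one such cover for each tag, and let $t(x)$ be a member containing $x$ of the cover for the tag of $x$. We may take $k_1=s(n_0+\dots+n_d)$.
\end{proof}

A taxonomy has to serve both default labels with one partition. This takes a second use of the learner.

\begin{lemma}\label{lem:merge}
There is a $k=k(d,\epsilon)$ such that Lemma~\ref{lem:round} holds, with $k$ in place of $k_1$, for every union of a $0$-family $\MM^0$ and a $1$-family $\MM^1$ on $Z$.
\end{lemma}

\begin{proof}
Let $t^0,t^1$ be the maps from Lemma~\ref{lem:round}. Form a bipartite graph with sides $\MM^1$ and $\MM^0$. It has an edge $e=uv$ whenever some point $x$ has $t^1(x)=u$ and $t^0(x)=v$. Choose one such point $x_e\in u\cap v$ for each edge.

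We claim that every nonempty subgraph has a vertex of degree at most $\Delta=k_1/\epsilon$. Suppose not, and work in a subgraph in which all degrees exceed $\Delta$. Fix an edge $e=uv$. The points $x_{e'}$ of the edges $e'$ at $u$ have distinct values of $t^0$. So at most $k_1$ of them, which is less than an $\epsilon$ fraction, lie in $v$. The same holds with $u$ and $v$ exchanged. Let $D_e$ be the equal mixture of the uniform distributions on
\begin{align*}
&\{(x_{e'},1):e'\text{ is at }u,\ x_{e'}\notin v\}\quad\text{and}\\
&\{(x_{e'},0):e'\text{ is at }v,\ x_{e'}\notin u\}.
\end{align*}
Both $h_u$ and $h_v$ label $D_e$ correctly.

Draw a uniform edge $e=uv$ and $S\sim D_e^m$, and let $g=\A(S)$. Then $I(e;g\mid u)\le B$. Given $u$, draw a fresh uniform edge $e'$ at $u$. The accuracy of $\A$ gives $\Pr[g(x_{e'})=0]\le\epsilon+2\epsilon$. The divergence of the law of $(u,e,g)$ from that of $(u,e',g)$ is $I(e;g\mid u)$. By \eqref{eq:change} and \eqref{eq:num}, $\Pr[g(x_e)=0]<1/2$. The same argument at $v$ gives $\Pr[g(x_e)=1]<1/2$. This contradiction proves the claim.

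Now repeatedly delete a vertex of degree at most $\Delta$, directing its remaining edges away from it. All out-degrees are then at most $\Delta$. If both $t^0(x)$ and $t^1(x)$ are defined, let $t(x)$ be the head of the edge between them. Otherwise let $t(x)$ be the one that is defined. For $x\in M\in\MM^b$, the set $t(x)$ is $t^b(x)$ or one of its out-neighbors. Hence $|t(M)|\le k_1(1+\Delta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Recall that $\Ldim^*(\X)$ is finite. Let $V\subset\X$ have $\Ldim^*(V)=j\ge1$. For each $h\in\HH$, choose a label $b_h$ such that $M_h=V\cap h^{-1}(b_h)$ has $\Ldim^*(M_h)<j$. We claim that $V$ has a partition such that
\begin{enumerate}
\item[(i)] every part has $\Ldim^*$ less than $j$, and
\item[(ii)] every $M_h$ meets at most $k$ parts.
\end{enumerate}
For a finite $Z\subset V$, apply Lemma~\ref{lem:merge} to the nonempty sets $M_h\cap Z$. Partition $Z$ into the fibers of $t$, with a singleton for each uncovered point. Every fiber lies in some $M_h$, so (i) and (ii) hold on $Z$.

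The equivalence relations on $V$ whose restriction to $Z$ satisfies (i) and (ii) thus form a nonempty closed subset of the compact space $\{0,1\}^{V\times V}$. These subsets shrink as $Z$ grows, so they have a common member. A failure of (i) or (ii) is witnessed by finitely many points, so this member proves the claim.

By (ii), $h\equiv1-b_h$ on all but $k$ parts. If instead $\Ldim^*(V)=0$, then every $h$ is constant on $V$, and we split $V$ into singletons. Starting from $\X$ and splitting every cell for $\Ldim^*(\X)+1$ rounds gives a taxonomy.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\textbf{Remark.} Apart from Lemma~\ref{lem:ld}, the converse uses only the information that the output carries about the index $\omega$ or $e$ of the population. So for a Littlestone class without a taxonomy, every learner with error $\epsilon$ reveals $\Omega(\log(1/\epsilon))$ bits about which population was sampled, for some mixture, to an observer who already knows the target.

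\subsection{Proof of Theorem~\ref{thm:gap}}\label{sec:pf2}

\begin{lemma}\label{lem:boost}
If $IC^*_{\epsilon_0}(\HH)<\infty$ for some $0<\epsilon_0<1/2$, then $IC^*_\epsilon(\HH)\le c_\HH\log(1/\epsilon)$ for all $0<\epsilon<1/2$.
\end{lemma}

\begin{proof}
Let $\err_m(\A)\le\epsilon_0$ and $C_m(\A)\le B<\infty$. We boost $\A$ as in~\cite{FS,MSS}. Given a sample $S$ of size $n$, start with weight $1/n$ on each example, and put $\beta=\sqrt{\epsilon_0/(1-\epsilon_0)}$. In round $i$, draw a sample $S_i$ of $m$ examples i.i.d.\ from the normalized weights, and let $g_i=\A(S_i)$. Multiply the weight of an example by $\beta$ if $g_i$ labels it correctly, and by $1/\beta$ otherwise. After $T$ rounds, output the majority vote.

Given the past, each round multiplies the total weight in expectation by at most $\gamma=2\sqrt{\epsilon_0(1-\epsilon_0)}<1$. An example that the majority mislabels ends with weight at least $1/n$. The expected empirical error is therefore at most $\gamma^T$, which is at most $\epsilon/2$ for some $T=O(\log(1/\epsilon))$.

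Let $S$ be any random $h$-sample. Given $g_1,\dots,g_{i-1}$, the input $S_i$ is again a random $h$-sample, and $g_i$ depends on $S$ only through $S_i$. Hence
\begin{align}
I(S;g_1,\dots,g_T)\le\sum_{i=1}^TI(S_i;g_i\mid g_1,\dots,g_{i-1})\le TB.
\end{align}
This bound does not depend on $n$. On i.i.d.\ data, the expected true error exceeds the expected empirical error by at most $\sqrt{TB/(2n)}$~\cite{XR}. This is at most $\epsilon/2$ for large $n$.
\end{proof}

We now prove Theorem~\ref{thm:gap}. The three cases exclude one another. If $\HH$ has a taxonomy, then item~1 holds by Theorem~\ref{thm:main}. Suppose that it has none and that item~3 fails. Lemma~\ref{lem:boost} gives the upper bound in item~2. If $IC^*_\epsilon(\HH)<\frac1{100}\log\frac1\epsilon-2$ for some $\epsilon$, then $\epsilon<2^{-200}$, because information is nonnegative. Proposition~\ref{prop:key} then gives a taxonomy, a contradiction. \qed

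\section{Information Complexity Without Independence for $\HH_{d,\ell}$}\label{sec:aff}

Let $\HH_{d,\ell}$ consist of the indicators of the affine subspaces of $\RR^\ell$ whose dimension is at most $d$, where $\ell>d$. All these classes have finite Littlestone dimension, and they realize every case of Theorem~\ref{thm:gap}.

\begin{prop}\label{prop:aff}
For all $0<\epsilon<1/2$:
\begin{enumerate}
\item $IC^*(\HH_{0,\ell})\le1$.
\item $\log\frac1\epsilon-2\le IC^*_\epsilon(\HH_{1,\ell})\le\log\frac1\epsilon+1$.
\item $IC^*_\epsilon(\HH_{d,\ell})=\infty$ for $d\ge2$.
\end{enumerate}
\end{prop}

Both lower bounds come from a lifting argument. It converts priors that depend on the target into a single prior for the subspaces of one dimension less.

\begin{lemma}\label{lem:lift}
Let $1\le j\le d$ and $\epsilon'>\epsilon$. Suppose that $\err_m(\A)\le\epsilon$ and $C_m(\A)\le B$ for $\HH_{d,\ell}$. Let $Z\subset\RR^j$ be finite, and let $\Lambda$ be a finite set of nonconstant affine functions on $\RR^j$. Then there are distributions $P$ and $Q_\lambda$, $\lambda\in\Lambda$, on $\{0,1\}^Z$ such that $D_{KL}(Q_\lambda\|P)\le B$ and
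\begin{align}
\Pr_{f\sim Q_\lambda}\big[f(z)\ne1_{\lambda(z)=0}\big]\le\epsilon'\quad\text{for all }z\in Z.
\end{align}
\end{lemma}

\begin{proof}
Choose an integer $T>m$ with $\epsilon/(1-m/T)\le\epsilon'$. For $t\in\{0,\dots,T\}^\Lambda$, define
\begin{align}
\iota_t(z)=\Big(z,\ \sum_{\lambda\in\Lambda}t_\lambda\lambda(z)\Big)\in\RR^{j+1}\subset\RR^\ell.
\end{align}
Let $h_t\in\HH_{d,\ell}$ be the indicator of $\iota_t(\RR^j)$. If $t$ and $t'$ differ exactly in coordinate $\lambda$, then
\begin{align}\label{eq:pencil}
h_t(\iota_{t'}(z))=1_{\lambda(z)=0}.
\end{align}
Restrict the inputs and outputs of $\A$ to the finite set $\bigcup_t\iota_t(Z)$. On $h_t$-samples, $\A$ is a channel of capacity at most $B$. By the redundancy--capacity theorem~\cite[Theorem 13.1.1]{CT}, there is a $P_t$ with $D_{KL}(\A(s)\|P_t)\le B$ for all these samples $s$. From now on, $t$ is uniform in $\{1,\dots,T\}^\Lambda$. Let $P$ be the law of $g\circ\iota_t$ when $g\sim P_t$.

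Fix $\lambda$ and a distribution $\mu$ on $Z$. Given $t$, define a population $D$ as follows. Draw $z\sim\mu$, obtain $t'$ from $t$ by redrawing coordinate $\lambda$ uniformly in $\{1,\dots,T\}$, and output $(\iota_{t'}(z),1_{\lambda(z)=0})$. This population does not depend on $t_\lambda$. By \eqref{eq:pencil}, it is realized by the hypothesis obtained from $h_t$ by setting $t_\lambda=0$.

Let $S\sim D^m$ and $f=\A(S)\circ\iota_t$. The coordinate $t_\lambda$ is independent of the other coordinates, $S$ and $\A(S)$ taken together. Hence the expected error of $f$ under $\mu$ equals $\EE\,L_D(\A(S))\le\epsilon$.

Let $E$ be the event that none of the $m$ redrawn coordinates equals $t_\lambda$. It is independent of $t$ and has probability at least $1-m/T$. On $E$, the sample is an $h_t$-sample by \eqref{eq:pencil}. Let $Q$ be the law of $f$ given $E$. Its expected error under $\mu$ is at most $\epsilon'$. Data processing and joint convexity of the divergence give $D_{KL}(Q\|P)\le B$.

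The set $\{Q:D_{KL}(Q\|P)\le B\}$ is convex and compact, and $\mu$ was arbitrary. The minimax theorem now gives $Q_\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:aff}]
\textit{Points.} Output the positive point if the sample contains one, and the zero function otherwise. This PAC learner has at most two outputs for each target.

\textit{Lines, upper bound.} Fix $0<\delta<\epsilon$. If there is no positive example, output the zero function. If there are two distinct positive points, output the line through them, which is the target. If there is exactly one positive point, label it $1$, and label every other point $1$ independently with probability $\delta$.

A fresh negative example is mislabeled with probability at most $\delta$. A fresh positive example is mislabeled only if it lies outside the affine hull of the positive training points. Among any $m+1$ examples, at most two positive ones lie outside the affine hull of the other positive ones. By symmetry, the expected error is at most $\delta+2/(m+1)$, which is at most $\epsilon$ for large $m$.

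The law of the output is always dominated by the sum of three measures: the point mass on the zero function, the point mass on the target, and $1/\delta$ times the law of i.i.d.\ Bernoulli$(\delta)$ labels. Hence $C_m\le\log(2+1/\delta)$. Letting $\delta\to\epsilon$ gives the bound.

\textit{Lines, lower bound.} Apply Lemma~\ref{lem:lift} with $j=1$, $Z=\{1,\dots,n\}$ and the functions $\lambda_i(z)=z-i$, $i\in Z$. Draw $i$ uniformly and $f\sim Q_{\lambda_i}$, so that $I(i;f)\le B$. The event $f(i)=1$ has probability at least $1-\epsilon'$. If $i$ and $f$ were independent, it would have probability at most $\epsilon'+1/n$. Use \eqref{eq:change}, and let $n\to\infty$ and $\epsilon'\to\epsilon$. This gives
\begin{align}
B\ge(1-\epsilon)\log\tfrac1\epsilon-1\ge\log\tfrac1\epsilon-2.
\end{align}

\textit{Planes.} Suppose that one player holds $n$-bit integers $(a,b)$, another holds $n$-bit integers $(z_1,z_2)$, and they must decide whether $z_2=az_1+b$. By~\cite[Theorem 1]{GHRS}, every public-coin protocol with error at most $1/3$ needs $\Omega(\log n)$ bits.

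Assume that $IC^*_\epsilon(\HH_{d,\ell})<\infty$. Apply Lemma~\ref{lem:lift} with $j=2$ and $\epsilon'<1/2$ to these points and the functions $\lambda(z)=z_2-az_1-b$. Given a public sequence of draws from $P$, the first player can specify a draw $f\sim Q_\lambda$ using $O(D_{KL}(Q_\lambda\|P)+1)$ bits in expectation~\cite{HJMR}. Then $f(z)$ is the right answer with probability at least $1-\epsilon'$. Take the majority of a constant number of independent repetitions, and stop if the communication exceeds a large constant. The resulting protocol has error at most $1/3$ and cost independent of $n$, a contradiction.
\end{proof}

By item~2, the constant $1/100$ in Theorem~\ref{thm:gap} cannot be replaced by any constant above $1$.

Proposition~\ref{prop:aff} also places the condition $IC^*_\epsilon<\infty$ strictly between the two forms of private learnability. Every class that is learnable with pure differential privacy satisfies it~\cite{MSS}. Lines satisfy it although they are not learnable in that sense~\cite{FX,GHRS}. It implies finite Littlestone dimension by Lemmas~\ref{lem:ld} and~\ref{lem:boost}, and planes show that the converse fails. We leave open whether this second boundary, between logarithmic and infinite information, has a combinatorial description as well.

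\begin{thebibliography}{99}

\bibitem{PNG} A. Pradeep, I. Nachum, and M. Gastpar, ``Finite Littlestone dimension implies finite information complexity,'' in \emph{Proc. ISIT}, 2022, arXiv:2206.13257.

\bibitem{LM} R. Livni and S. Moran, ``A limitation of the PAC-Bayes framework,'' in \emph{Proc. NeurIPS}, 2020, arXiv:2006.13508.

\bibitem{XR} A. Xu and M. Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{Proc. NeurIPS}, 2017.

\bibitem{BMNSY} R. Bassily, S. Moran, I. Nachum, J. Shafer, and A. Yehudayoff, ``Learners that use little information,'' in \emph{Proc. ALT}, 2018.

\bibitem{IWK} I. Issa, A. B. Wagner, and S. Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.

\bibitem{EGI} A. R. Esposito, M. Gastpar, and I. Issa, ``Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.

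\bibitem{ALMM} N. Alon, R. Livni, M. Malliaris, and S. Moran, ``Private PAC learning implies finite Littlestone dimension,'' in \emph{Proc. STOC}, 2019.

\bibitem{BLM} M. Bun, R. Livni, and S. Moran, ``An equivalence between private classification and online prediction,'' in \emph{Proc. FOCS}, 2020.

\bibitem{MY} S. Moran and C. Yan, ``Nearly linear private learning of Littlestone classes,'' arXiv:2610.23160, 2026.

\bibitem{De} A. De, ``Lower bounds in differential privacy,'' in \emph{Proc. TCC}, 2012.

\bibitem{RRST} R. Rogers, A. Roth, A. Smith, and O. Thakkar, ``Max-information, differential privacy, and post-selection hypothesis testing,'' in \emph{Proc. FOCS}, 2016.

\bibitem{MSS} S. Moran, H. Schefler, and J. Shafer, ``The Bayesian stability zoo,'' in \emph{Proc. NeurIPS}, 2023, arXiv:2310.18428.

\bibitem{CKLMS} I. Csisz\'ar, J. K\"orner, L. Lov\'asz, K. Marton, and G. Simonyi, ``Entropy splitting for antiblocking corners and perfect graphs,'' \emph{Combinatorica}, vol. 10, 1990.

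\bibitem{ZY} Z. Zhang and R. W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.

\bibitem{MS} M. Malliaris and S. Shelah, ``Regularity lemmas for stable graphs,'' \emph{Trans. Amer. Math. Soc.}, vol. 366, 2014.

\bibitem{FX} V. Feldman and D. Xiao, ``Sample complexity bounds on differentially private learning via communication complexity,'' \emph{SIAM J. Comput.}, vol. 44, 2015.

\bibitem{GHRS} M. G\"o\"os, N. Harms, F. K. Richter, and A. Sofronova, ``No constant-cost protocol for point--line incidence,'' arXiv:2604.03805, 2026.

\bibitem{Lit} N. Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol. 2, 1988.

\bibitem{Ass} P. Assouad, ``Densit\'e et dimension,'' \emph{Ann. Inst. Fourier}, vol. 33, 1983.

\bibitem{HW} D. Haussler and E. Welzl, ``$\epsilon$-nets and simplex range queries,'' \emph{Discrete Comput. Geom.}, vol. 2, 1987.

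\bibitem{FS} Y. Freund and R. E. Schapire, ``A decision-theoretic generalization of on-line learning and an application to boosting,'' \emph{J. Comput. Syst. Sci.}, vol. 55, 1997.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

\end{thebibliography}
\end{document}
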